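# A Short Convergence Proof for the Randomized Submanifold Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheung, Wang, Yue, and So introduced the randomized submanifold subgradient method (RSSM) for weakly convex minimization over the Stiefel manifold, and proved that it has iteration complexity $\mathcal O(\varepsilon^{-4})$ and approaches stationarity almost surely. Their analysis uses a norm that depends on the current iterate, and much of it is spent controlling how this norm moves. We observe that the distance between two feasible points is the same in the norm of either point. The squared distance to a fixed point is therefore a quadratic function of the iterate, and the basic recursion follows by expanding a square. This gives a short, self-contained proof of their convergence theorems, with constants no worse than theirs and a wider range of parameters.

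## 1 Introduction

We study the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal M:=\{X\in\mathbb R^{n\times p}:X^\top X=I\},\tag{1}$$

where $f$ is weakly convex and may be nonsmooth. When $p$ is large, it is attractive to change only a few columns per iteration. The method RSSM of Cheung, Wang, Yue, and So [CWYS24] splits the columns into $\ell$ blocks and takes a feasible subgradient step in two randomly chosen blocks. Their main result is an $\mathcal O(\varepsilon^{-4})$ complexity bound in expectation, accompanied by almost-sure convergence and an almost-sure rate [CWYS24, Theorems 4.9, 4.11, and 4.12]. Our aim is a simpler proof of all three statements.

The use of the Moreau envelope as a potential for subgradient methods is due to Davis and Drusvyatskiy [DD19]. It was carried over to the Stiefel manifold in [LCD+21], to proximally smooth sets in [DDS20], and to Euclidean coordinate methods in [ZCZL22]. For coordinate-type methods on manifolds with smooth objectives, see [GHN22, HPT25].

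The obstacle specific to RSSM is that its mean direction is a Riemannian subgradient distorted by an operator $\mathcal A_X$ that depends on the iterate. In [CWYS24], the distortion is undone by forming the envelope with the norm induced by $\mathcal A_X^{-1}$. Their proof then compares the norms at consecutive iterates and establishes a Lipschitz estimate for the resulting proximal map. A later revision [CWYS] works with a rescaled version of the same operator. We know of no other proof. Theorem numbers and constants quoted below refer to the September 2024 version [CWYS24].

We keep the adaptive norm and envelope of [CWYS24], as well as the overall scheme of [DD19]. Our contributions are the following.

- We show that the adaptive distance is symmetric on $\mathcal M$; see (8). One step of RSSM can then be analyzed through a single fixed quadratic function, without any perturbation theory for $\mathcal A_X$.
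- We retain the gap between $f$ and its envelope in the descent inequality. This gap is Lipschitz for elementary reasons, so almost-sure convergence needs neither uniqueness nor continuity of proximal points.
- Our bounds hold for envelope parameters $\lambda<1/(\tau+(1+\sqrt{\ell-2})L)$ and all bounded stepsizes, where $\tau$ and $L$ are the weak convexity and Lipschitz constants. The earlier requirements were $\lambda<1/(\tau+(2\ell-1)L)$ and stepsizes below $1/L$.

Table 1 compares the two arguments. Ours assumes no result of [CWYS24].

Table 1: Ingredients of the two proofs.

| Task | [CWYS24] | This paper |
|---|---|---|
| Geometry of the constraint | Proximal smoothness (Lemma 3.2, Theorem 4.1) | The trace identity (4) |
| Averaging over blocks | Commutation relations and spectrum of $\mathcal A_X$ (Lemmas 4.2, A.1, A.2) | Counting |
| Dependence of the norm on the iterate | Almost isometry (Lemmas 4.3, 4.4, A.3) | The symmetry (8) |
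| Regularity of the proximal map | Lemmas 4.5, A.4 | Not needed |
| Almost-sure limit | Robbins–Siegmund theorem and Lemma 4.10 | An absolutely convergent series |

## 2 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\mathrm{sym}$ and $\mathrm{skew}$ for the symmetric and skew-symmetric parts of a square matrix. A matrix $\xi$ is *tangent* at $X\in\mathcal M$ if $X^\top\xi$ is skew-symmetric. The orthogonal projection onto the tangent space and the polar retraction of a tangent $\xi$ are

$$\mathcal P_X(U)=U-X\,\mathrm{sym}(X^\top U),\qquad \mathrm{Retr}_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}\in\mathcal M.$$

### 2.1 Weakly Convex Functions

Throughout, $\tau\ge0$ and $L>0$. The function $f+\frac\tau2\|\cdot\|^2$ is convex on a convex neighborhood of $\mathcal M$, and $f$ is $L$-Lipschitz on a neighborhood of $\mathcal M$. Its Clarke subdifferential is $\partial f$, and $X\in\mathcal M$ is *stationary* if $0\in\mathcal P_X(\partial f(X))$.

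We use two standard facts. First, for $X,Y\in\mathcal M$ and $U\in\partial f(X)$,

$$\|U\|\le L,\qquad f(Y)\ge f(X)+\langle U,Y-X\rangle-\tfrac\tau2\|Y-X\|^2;\tag{2}$$

see [Cla90, Proposition 2.1.2] and [Via83, Proposition 4.8]. Second, Fermat's rule [Cla90, §§2.3–2.4] states that if $q$ is smooth and $Y$ minimizes $f+q$ over $\mathcal M$, then

$$\mathcal P_Y(U+\nabla q(Y))=0\quad\text{for some }U\in\partial f(Y).\tag{3}$$

### 2.2 Elementary Estimates on the Stiefel Manifold

The next estimates are known; see [LCD+21, Theorem 1 and Lemma 1], [LSW19, Appendix E.1], and [CWYS, (2.5)]. We include their short proof.

**Lemma 2.1** (Subgradient and Retraction Estimates). *Let $X,Y\in\mathcal M$.*

*(a) If $G=\mathcal P_X(U)$ with $U\in\partial f(X)$, then $\langle G,X-Y\rangle\ge f(X)-f(Y)-\frac{\tau+L}2\|X-Y\|^2$.*

*(b) If $\xi$ is tangent at $X$ and $Z=\mathrm{Retr}_X(\xi)$, then $\|Z-Y\|\le\|X+\xi-Y\|$ and $\|Z-X-\xi\|\le\frac12\|\xi\|^2$. In particular, $\|Z-X\|\le\|\xi\|$.*

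*Proof.* For every symmetric $S$,

$$2\langle XS,X-Y\rangle=\langle S,2I-X^\top Y-Y^\top X\rangle=\langle S,(X-Y)^\top(X-Y)\rangle.\tag{4}$$

In (a), $U-G=XS$ with $S$ symmetric and $\|S\|\le L$. Thus $\langle U-G,X-Y\rangle\le\frac L2\|X-Y\|^2$, and (2) gives the claim.

In (b), $X+\xi=Z+ZS$, where $S=(I+\xi^\top\xi)^{1/2}-I$ satisfies $0\preceq S\preceq\frac12\xi^\top\xi$. By (4) at $Z$ we have $\langle ZS,Z-Y\rangle\ge0$, which gives the first inequality. The second follows from $\|ZS\|=\|S\|\le\operatorname{tr}S\le\frac12\|\xi\|^2$. □

## 3 Randomized Submanifold Subgradient Method

Fix a partition $C_1,\dots,C_\ell$ of $\{1,\dots,p\}$ with $\ell\ge2$. Let $\Pi_i$ be the diagonal $0$–$1$ matrix that selects the indices in $C_i$, and let $\Pi_{ij}=\Pi_i+\Pi_j$ for $i\ne j$. For $X\in\mathcal M$, define

$$\mathcal S_X^{ij}(\xi):=X\Pi_{ij}X^\top\xi\,\Pi_{ij}+(I-XX^\top)\xi\,\Pi_{ij}.$$

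**Algorithm 1** (RSSM [CWYS24]). Given $X^0\in\mathcal M$ and deterministic stepsizes $\gamma_k>0$, repeat for $k=0,1,\dots$:

1. Take $U^k\in\partial f(X^k)$ and draw an unordered pair $\{i,j\}$ of distinct block indices.
2. With $X=X^k$, $U=U^k$, and $\gamma=\gamma_k$, set $X^{k+1}=X^+$, where

$$G=\mathcal P_X(U),\qquad V=\mathcal S_X^{ij}(G),\qquad X^+=\mathrm{Retr}_X(-\gamma V).\tag{5}$$

As in [CWYS24, Assumption 3.4], the pair is uniformly distributed conditionally on $(X^k,U^k)$. The direction $V$ is tangent at $X$, because $X^\top V=\Pi_{ij}\,\mathrm{skew}(X^\top U)\,\Pi_{ij}$.

To match (5) with the original description, let the subscript $ij$ extract the columns in $C_i\cup C_j$. Then $V_{ij}=X_{ij}\,\mathrm{skew}(X_{ij}^\top U_{ij})+(I-XX^\top)U_{ij}$ is the partial Riemannian subgradient of [CWYS24, (15)], and the other columns of $V$ vanish. Hence (5) replaces $X_{ij}$ by the polar factor of $X_{ij}-\gamma V_{ij}$ and fixes the other columns. This is the update [CWYS24, (16)].

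## 4 Theoretical Analysis

Let $\mathbb E_{ij}$ denote the average over the $\binom\ell2$ pairs, with everything else held fixed. For a $p\times p$ matrix $A$, let $\mathrm{off}(A):=A-\sum_i\Pi_iA\Pi_i$ be $A$ with its diagonal blocks erased. This map is an orthogonal projection and commutes with transposition. Put

$$m:=\ell-2,\qquad \rho:=\tau+(1+\sqrt m)L.$$

### 4.1 Symmetry of the Adaptive Distance

For $X\in\mathcal M$, define an inner product, with norm $\|\cdot\|_X$, by

$$\langle\xi,\eta\rangle_X:=\langle\xi,\eta\rangle+m\langle\mathrm{off}(X^\top\xi),\mathrm{off}(X^\top\eta)\rangle.\tag{6}$$

The two identities in the next lemma correspond to [CWYS24, Lemma 4.2].

**Lemma 4.1** (Averaging). *For $X\in\mathcal M$ and $\xi,\eta\in\mathbb R^{n\times p}$, we have $\|\mathcal S_X^{ij}\xi\|\le\|\xi\|$ and*

$$\mathbb E_{ij}\langle\mathcal S_X^{ij}\xi,\eta\rangle_X=\tfrac2\ell\langle\xi,\eta\rangle,\qquad \mathbb E_{ij}\|\mathcal S_X^{ij}\xi\|_X^2=\tfrac2\ell\|\xi\|^2,\qquad \|\mathbb E_{ij}\mathcal S_X^{ij}\xi\|\le\tfrac2\ell\|\xi\|.\tag{7}$$

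*Proof.* Split $\xi$ into the mutually orthogonal pieces $X\Pi_aX^\top\xi\Pi_b$ and $(I-XX^\top)\xi\Pi_b$, where $1\le a,b\le\ell$, and split $\eta$ likewise. The map $\mathcal S_X^{ij}$ keeps some pieces and deletes the rest. A piece of the first kind with $a\ne b$ is kept with probability $\frac2{\ell(\ell-1)}$ and has weight $\ell-1$ in (6). Every other piece is kept with probability $\frac2\ell$ and has weight $1$. In each case the probability is at most $\frac2\ell$, and probability times weight equals $\frac2\ell$. □

The scaling operator of [CWYS24, (19)] is $\mathcal A_X=\frac\ell2\mathbb E_{ij}\mathcal S_X^{ij}$. The first identity in (7) therefore shows that $\|\cdot\|_X$ is exactly their norm $\|\cdot\|_{\mathcal A_X^{-1}}$.

For $X,Y\in\mathcal M$, put $d(X,Y):=\|Y-X\|_X$. Since $\mathrm{off}(X^\top X)=0$, we have $\mathrm{off}(X^\top(Y-X))=\mathrm{off}(Y^\top X)^\top$. Consequently,

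$$\boxed{\,d(X,Y)^2=\|X-Y\|^2+m\|\mathrm{off}(Y^\top X)\|^2=d(Y,X)^2.\,}\tag{8}$$

Thus, for fixed $Y$, the function $d(\cdot,Y)^2$ is quadratic, even though the norm defining it moves with its argument.

### 4.2 Envelope, Gap, and Stationarity Measure

For $\lambda>0$ and $X\in\mathcal M$, the adaptive Moreau envelope of [CWYS24] is

$$f_\lambda(X):=\min_{Y\in\mathcal M}\Big\{f(Y)+\tfrac1{2\lambda}d(X,Y)^2\Big\}.$$

Let $P_\lambda(X)$ be the nonempty compact set of minimizers, and define

$$g_\lambda(X):=f(X)-f_\lambda(X)\ge0,\qquad \Theta_\lambda(X):=\tfrac1\lambda\max_{Y\in P_\lambda(X)}d(X,Y).$$

By (8) and compactness, $f_\lambda$ is a minimum of uniformly Lipschitz functions of $X$. Hence $f_\lambda$ and $g_\lambda$ are Lipschitz on $\mathcal M$. The graph of $P_\lambda$ is compact, so $\Theta_\lambda$ is upper semicontinuous and thus measurable.

The stationarity measure of [CWYS24, (29)] is $\|Y-X\|/\lambda$ with $Y\in P_\lambda(X)$. It is at most $\Theta_\lambda(X)$ for every choice of $Y$. **All bounds below therefore hold for their measure as well.**

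### 4.3 Convergence to Stationary Points

**Lemma 4.2** (Basic Recursion). *Let $X,Y\in\mathcal M$, $U\in\partial f(X)$, $\gamma>0$, and $d=d(X,Y)$. The update (5) satisfies*

$$\mathbb E_{ij}\,d(X^+,Y)^2\le d^2-\frac{4\gamma}\ell\Big[f(X)-f(Y)-\frac\rho2d^2\Big]+\frac{2\gamma^2L^2}\ell\Big(1+\frac{\sqrt m}2(3d+\gamma L)\Big)^2.$$

*Proof.* Put $R=X-Y$ and $W=\mathrm{off}(Y^\top X)$, so that $d^2=\|R\|^2+m\|W\|^2$. Write $X^+-X=-\gamma V+E$ and $B=\mathrm{off}(Y^\top(X^+-X))$. Lemmas 2.1(b) and 4.1 give

$$\|V\|\le\|G\|\le L,\qquad \|X^+-X\|\le\gamma\|V\|,\qquad \|E\|\le\tfrac12\gamma^2\|V\|^2.$$

By (8) and Lemma 2.1(b),

$$\begin{aligned}d(X^+,Y)^2&\le\|R-\gamma V\|^2+m\|W+B\|^2\\&=d^2-2\gamma\langle V,R+mYW\rangle+\big[\gamma^2\|V\|^2+m\|B\|^2+2m\langle YW,E\rangle\big].\end{aligned}\tag{9}$$

*The linear term.* Since $X^\top V$ is skew-symmetric and $-W^\top=\mathrm{off}(X^\top R)$,

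$$\langle V,XW\rangle=\langle X^\top V,-W^\top\rangle=\langle\mathrm{off}(X^\top V),\mathrm{off}(X^\top R)\rangle.$$

Substituting $Y=X-R$ yields $\langle V,R+mYW\rangle=\langle V,R\rangle_X-m\langle V,RW\rangle$. We apply (7), and then Lemma 2.1(a) together with $\|R\|\le d$ and $2\sqrt m\|R\|\|W\|\le d^2$:

$$\mathbb E_{ij}\langle V,R+mYW\rangle\ge\tfrac2\ell\big[\langle G,R\rangle-mL\|R\|\|W\|\big]\ge\tfrac2\ell\big[f(X)-f(Y)-\tfrac\rho2d^2\big].$$

*The remainder.* From $Y^\top(X^+-X)=-\gamma X^\top V+X^\top E-R^\top(X^+-X)$ we get

$$\|B\|\le\gamma\|\mathrm{off}(X^\top V)\|+\gamma\|V\|\,(d+\gamma L/2).$$

Let $s=1+\sqrt m(d+\gamma L/2)$. The triangle inequality in $\mathbb R^2$ and $\|V\|\le\|V\|_X$ give $(\gamma^2\|V\|^2+m\|B\|^2)^{1/2}\le s\gamma\|V\|_X$. Also, $\sqrt m\|W\|\le d$ gives $2m\langle YW,E\rangle\le\sqrt m\,d\,\gamma^2\|V\|_X^2$. As $s\ge1$, the bracket in (9) is at most

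$$(s^2+\sqrt m\,d)\,\gamma^2\|V\|_X^2\le\big(s+\tfrac12\sqrt m\,d\big)^2\gamma^2\|V\|_X^2.$$

Finally, $\mathbb E_{ij}\|V\|_X^2\le2L^2/\ell$ by (7). Averaging (9) completes the proof. □

From now on, $\{X^k\}$ is generated by Algorithm 1 with $\bar\gamma:=\sup_k\gamma_k<\infty$. For a given $\lambda$, put

$$\delta:=f_\lambda(X^0)-\min_{\mathcal M}f_\lambda,\qquad \kappa:=\big(1+\sqrt m\,L(3\lambda+\bar\gamma/2)\big)^2.$$

**Proposition 4.3** (Sufficient Decrease). *For $0<\lambda<1/\rho$ and $T\ge0$,*

$$\sum_{k=0}^T\gamma_k\,\mathbb E\Big[(1-\lambda\rho)\Theta_\lambda(X^k)^2+\frac2\lambda g_\lambda(X^k)\Big]\le\ell\delta+\frac{\kappa L^2}\lambda\sum_{k=0}^T\gamma_k^2.\tag{10}$$

*Proof.* Fix $X\in\mathcal M$, $U\in\partial f(X)$, and $0<\gamma\le\bar\gamma$. Choose $Y\in P_\lambda(X)$ with $d:=d(X,Y)=\lambda\Theta_\lambda(X)$. Then

$$f(X)-f(Y)=g_\lambda(X)+\frac{d^2}{2\lambda}.$$

The left side is at most $Ld$, so $d\le2\lambda L$. Since $f_\lambda(X^+)\le f(Y)+d(X^+,Y)^2/(2\lambda)$, Lemma 4.2 yields

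$$\mathbb E_{ij}f_\lambda(X^+)\le f_\lambda(X)-\frac\gamma\ell\Big[(1-\lambda\rho)\Theta_\lambda(X)^2+\frac2\lambda g_\lambda(X)\Big]+\frac{\kappa\gamma^2L^2}{\lambda\ell}.$$

Apply this conditionally on $(X^k,U^k)$, take expectations, and sum over $k$. □

Dropping the nonnegative term $g_\lambda$ gives the complexity theorem.

**Theorem 4.4** (Convergence in Expectation). *For $0<\lambda<1/\rho$ and $T\ge0$,*

$$\min_{0\le k\le T}\mathbb E[\Theta_\lambda(X^k)^2]\le\frac{\ell\delta+\kappa L^2\lambda^{-1}\sum_{k=0}^T\gamma_k^2}{(1-\lambda\rho)\sum_{k=0}^T\gamma_k}.\tag{11}$$

We now recover [CWYS24, Theorem 4.9] with its exact constants, namely

$$\rho_0:=\tau+(2\ell-3)L,\qquad \kappa_0:=1+\tfrac{68}9(\ell-2).$$

**Corollary 4.5.** *Let $0<\lambda<1/(\tau+(2\ell-1)L)$ and $\Delta>0$, and suppose that all stepsizes are below $1/L$. Then*

$$\min_{0\le k\le T}\mathbb E[\Theta_\lambda(X^k)^2]\le\frac{\ell\delta+\kappa_0L^2\Delta^2h_T/\lambda}{(1-\lambda\rho_0)\,\Delta\sqrt{T+1}}\tag{12}$$

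*in each of the following cases:*

*(a) $\gamma_k=\Delta/\sqrt{T+1}$ and $h_T=1$;*

*(b) $\gamma_k=\Delta/\sqrt{k+1}$, $T\ge1$, and $h_T=1+\log T$.*

*Proof.* Since $m$ is a nonnegative integer, $\sqrt m\le m$, and so $\rho\le\rho_0<1/\lambda$. If $m=0$, then $\kappa=1$. Otherwise $\lambda L<1/5$, and $\kappa\le(1+1.1\sqrt m)^2$. In both cases $\kappa\le1+4m\le\kappa_0$. Part (a) now follows from (11).

In (b) with $T\ge2$, we have $\sum_{k=0}^T\gamma_k^2\le\Delta^2(\frac43+\log T)\le\frac65\Delta^2h_T$. Induction on $T$ gives $\sum_{k=0}^T\gamma_k\ge\frac65\Delta\sqrt{T+1}$. So (11) again implies (12). The single value $T=1$ is checked in Appendix A. □

**Remark 4.6** (Iteration Count). Let $\lambda\le1/(2\rho)$ and $0<\varepsilon\le2L$; larger $\varepsilon$ is trivial because $\Theta_\lambda\le2L$. For $\gamma_k\equiv\lambda\varepsilon^2/(32L^2)$ we have $\kappa\le8$. Then (11) gives $\min_{k\le T}\mathbb E[\Theta_\lambda(X^k)]\le\varepsilon$ once

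$$T+1\ge\frac{128\,\ell\delta L^2}{\lambda\varepsilon^4}.$$

Here $\delta\le f(X^0)-\min_{\mathcal M}f$. For $\lambda$ of order $1/\ell$, the count is $\mathcal O(\ell^2\varepsilon^{-4})$, whereas [CWYS24] states $\mathcal O(\ell^4\varepsilon^{-4})$.

The exponent of $\ell$ depends on the normalization. If the norm is built from the plain average $\mathbb E_{ij}\mathcal S_X^{ij}$ instead of $\mathcal A_X$, the same envelope has parameter $\lambda'=\ell\lambda/2$, and the corresponding measure is $\sqrt{2/\ell}\,\Theta_\lambda$. The count then reads $256\,\delta L^2/(\lambda'\varepsilon^4)$. The revision [CWYS] reports $\mathcal O(\ell^{2/3}\varepsilon^{-4})$ for its measure; we do not compare constants with that version.

The almost-sure statements also follow from (10). The deterministic step in the next proof is a familiar device in stochastic approximation; compare [Bot98] and [AIS98, Proposition 2]. We apply it to the gap rather than to $\Theta_\lambda$.

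**Theorem 4.7** (Almost-Sure Convergence). *Let $0<\lambda<1/\rho$, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$. Almost surely, $\Theta_\lambda(X^k)\to0$ and every accumulation point of $\{X^k\}$ is stationary for (1).*

*Proof.* Fix $\mu\in(\lambda,1/\rho)$ and put $a_k=g_\mu(X^k)\ge0$. By (10) with parameter $\mu$ and monotone convergence, $\sum_k\gamma_ka_k<\infty$ almost surely. Consider such a sample path.

Since $g_\mu$ is Lipschitz and $\|X^{k+1}-X^k\|\le L\gamma_k$, there is a constant $K$ with $|a_{k+1}-a_k|\le K\gamma_k$. Hence

$$\sum_k|a_{k+1}^2-a_k^2|\le\sum_k\big(2K\gamma_ka_k+K^2\gamma_k^2\big)<\infty.$$

Thus $a_k$ converges, and its limit is $0$ because $\sum_k\gamma_k=\infty$.

Testing the minimum that defines $f_\mu(X)$ at the points of $P_\lambda(X)$ gives

$$g_\mu(X)\ge f_\lambda(X)-f_\mu(X)\ge\frac{\lambda^2}2\Big(\frac1\lambda-\frac1\mu\Big)\Theta_\lambda(X)^2,$$

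so $\Theta_\lambda(X^k)\to0$. If $\bar X$ is an accumulation point, then $g_\mu(\bar X)=0$ by continuity. This means that $\bar X$ minimizes $f+\frac1{2\mu}\|\cdot-\bar X\|_{\bar X}^2$ over $\mathcal M$. By (3), $\bar X$ is stationary. □

The rate is deduced from summability in the same way as in [CWYS24].

**Theorem 4.8** (Almost-Sure Rate). *Let $0<\lambda<1/\rho$ and $\gamma_k=\Delta/(\sqrt{k+2}\,\log(k+2))$ with $\Delta>0$. Then $\liminf_{k\to\infty}(k+2)^{1/4}\Theta_\lambda(X^k)=0$ almost surely.*

*Proof.* These stepsizes are square-summable, so (10) shows that, almost surely,

$$\sum_k\frac{\sqrt{k+2}\;\Theta_\lambda(X^k)^2}{(k+2)\log(k+2)}<\infty.$$

Since $\sum_k1/((k+2)\log(k+2))$ diverges, the numerators have lower limit $0$. □

## 5 Conclusion

The adaptive distance associated with RSSM is symmetric on the Stiefel manifold, so its square is quadratic in each argument. Expanding this square leads to the single estimate (10), from which the complexity bound, almost-sure convergence, and the almost-sure rate of [CWYS24] all follow.

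## A The Case $T=1$ of Corollary 4.5(b)

The factor $1+\log T$ in [CWYS24] comes from the estimate $\sum_{k=0}^T(k+1)^{-1}\le1+\log T$, which requires $T\ge3$. The stated bound is nevertheless true for all $T\ge1$. Only $T=1$ remains to be checked, where $\gamma_0^2+\gamma_1^2=\frac32\Delta^2$ and $\gamma_0+\gamma_1\ge\sqrt2\Delta$.

If $m\ge1$, then $\frac32\kappa\le\frac32+6m\le\kappa_0$, and (11) gives (12).

If $m=0$, then $d$ is the Frobenius distance and $\lambda L<1/3$. Let $\theta=\Theta_\lambda(X^0)$, and choose $Y\in P_\lambda(X^0)$ such that $R=X^0-Y$ has norm $r=\lambda\theta\le2\lambda L<2/3$. By (3), the tangent component of $R$ at $Y$ has norm at most $\lambda L$. Its normal component is $Y\,\mathrm{sym}(Y^\top R)=-\frac12YR^\top R$, which has norm at most $r/3$. Thus $r^2\le\lambda^2L^2+r^2/9$, and so $\theta\le\sqrt2L$. Moreover, $\delta\ge f_\lambda(X^0)-f(Y)=\lambda\theta^2/2$. The numerator in (12) is therefore at least

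$$\lambda\theta^2+\frac{L^2\Delta^2}\lambda\ge2L\Delta\theta\ge\sqrt2\,\Delta\theta^2,$$

while the denominator is at most $\sqrt2\,\Delta$. Hence (12) holds already at $k=0$. □
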